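# Error Bounds Characterize the Local Linear Convergence of Inexact Multiplier Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented Lagrangian method for variational problems in Banach spaces. Kanzow and Steck proved a linear rate and boundedness of the penalty parameters under an error bound at an isolated KKT point, provided that the iterates exist and converge. We obtain existence, convergence, a rate of order $1/\rho$ and an explicit bound on the penalty parameter $\rho$ from a local error bound alone. Neither the primal nor the dual solution has to be isolated, and no second-order condition, constraint qualification, monotonicity or compactness is used. The main step is an equivalence: the error bound holds exactly when the subproblems have nearby approximate solutions with relative residual $O(1/\rho)$. This order is optimal, even for a linear problem in Hilbert space which satisfies second-order sufficiency and the strict Robinson condition.

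**Keywords.** Variational problem, augmented Lagrangian method, error bound, nonisolated solution, noncritical multiplier, local convergence.

**AMS subject classifications.** 49K, 49M, 65K, 90C.

## 1 Introduction

Let $X$ be a real Banach space, $H$ a real Hilbert space, and $K\subseteq H$ a nonempty closed convex set. Given $F:X\to X^*$ and $g:X\to H$, we consider the problem

$$
\text{find } x\in M:=g^{-1}(K)\quad\text{with}\quad \langle F(x),v\rangle\ge 0\quad\forall v\in\mathcal T_M(x), \tag{1.1}
$$

where $\mathcal T_M$ is the tangent cone. This format includes variational inequalities, Nash equilibrium problems and, for $F=f'$, the stationarity conditions of constrained minimization.

The augmented Lagrangian method (ALM) replaces (1.1) by a sequence of unconstrained equations. Its classical local theory [3] requires linearly independent constraint gradients, strict complementarity and the second-order sufficient condition (SOSC). For nonlinear programs, Fernández and Solodov [7] showed that SOSC alone is enough; bounded penalty parameters are also studied in [4]. For nonpolyhedral problems in finite dimensions, Wang and Ding [18] and Hang and Sarabi [9] obtain linear convergence with nonunique multipliers from SOSC, a calmness assumption, and second-order properties of the constraint set. Rockafellar [17] relies instead on a local hidden convexity. Convergence under SOSC for minimization in Banach spaces is treated in [5].

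Two earlier results avoid second-order sufficiency and are closest to ours. The first is the main theorem of Kanzow and Steck [13, Thm. 6.4]. Let $\sigma_k$ be the KKT residual at iteration $k$. They assume an error bound for the distance to a single KKT point, that the subproblems are solved with accuracy $o(\sigma_k)$, and that the resulting iterates converge strongly to that point. They conclude that the rate is essentially $1/\rho_k$ and that the penalty parameters $\rho_k$ are bounded.

The second is due to Izmailov, Kurennoy and Solodov [11], who treat equality constraints in finite dimensions near a noncritical multiplier. Their result for a fixed penalty parameter concerns minimization problems. They also show that their analysis does not extend to inequality constraints without strict complementarity.

Our only regularity hypothesis is a local error bound for the distance to the whole KKT set. We prove the following.

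1. The error bound holds if and only if, near the solution and for every $\rho>0$, the subproblem has an approximate solution with residual $O(\sigma_k/\rho)$ and step length $O(\sigma_k)$ (Theorem 3.2).
2. With such steps, the method of [13] is well defined and converges from every nearby starting point, for every initial penalty parameter. The penalty parameters obey an explicit bound, and the rate is $O(1/\rho_k)$ (Theorem 5.1).
3. If the primal solution is isolated, the bound on the step length is automatic for iterates in a fixed neighborhood (Theorem 5.3 and Corollary 5.4). This contains [13, Thm. 6.4].
4. The accuracy $O(\sigma_k/\rho)$ cannot be improved, even under the sufficient conditions of [13] (Theorem 6.1).

The choice of tolerance is thus essential. For fixed $\rho$, the customary accuracy $o(\sigma_k)$ may be unattainable. The accuracy $O(\sigma_k/\rho)$ can always be reached and gives the same order of convergence rate. This is how we avoid the obstruction found in [11].

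The passage from short, residual-reducing steps to convergence is a known argument, see Fischer [8] and Izmailov and Kurennoy [10], and step restrictions of our type are used in [7, 9, 11]. In those abstract frameworks, solvability of the subproblems is a hypothesis. Here it is derived from the error bound.

Section 2 collects basic estimates, and Section 3 characterizes the error bound. The algorithm is stated in Section 4 and analyzed in Section 5. Applications and counterexamples follow in Section 6, and Section 7 concludes.

**Notation.** Both duality pairings and scalar products are written $\langle\cdot,\cdot\rangle$. On $X\times H$ we use the norm $\|(x,\lambda)\|=\|x\|+\|\lambda\|$. Balls $B_r(\cdot)$ are closed. The projection onto $K$, the distance to $K$ and the normal cone are $P_K$, $d_K$ and $\mathcal N_K$.

## 2 Preliminaries

We assume throughout that $g$ is continuously differentiable and that $F$ and $g'$ are locally Lipschitz. We use the standard facts that $P_K$ and $I-P_K$ are nonexpansive, that $\frac12d_K^2$ has gradient $I-P_K$, and that $\lambda\in\mathcal N_K(s)$ if and only if $s=P_K(s+\lambda)$; see [1].

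### 2.1 The KKT Conditions

For $z=(x,\lambda)\in X\times H$, put

$$
\mathcal L(x,\lambda):=F(x)+g'(x)^*\lambda,\qquad
\sigma(z):=\|\mathcal L(x,\lambda)\|+\|g(x)-P_K(g(x)+\lambda)\|.
$$

The closed set $Z:=\sigma^{-1}(0)$ consists of the KKT points, that is, the pairs with $\mathcal L(x,\lambda)=0$ and $\lambda\in\mathcal N_K(g(x))$. Their primal parts solve (1.1) by [13, Thm. 2.4].

Fix $\bar z=(\bar x,\bar\lambda)\in Z$. Choose $R>0$ and $L\ge1$ such that

- $\|g'(x)\|\le L$ on $B_R(\bar x)$;
- $F$ and all maps $g'(\cdot)^*\lambda$ with $\lambda\in B_R(\bar\lambda)$ are $L$-Lipschitz on $B_R(\bar x)$;
- $\sigma$ is $L$-Lipschitz on $B_R(\bar z)$.

**Definition 2.1.** The *error bound* holds at $\bar z$ if there is a $\kappa>0$ such that

$$
\operatorname{dist}(z,Z)\le\kappa\,\sigma(z)\quad\text{for all } z \text{ near }\bar z. \tag{2.1}
$$

Whenever (2.1) is assumed, we decrease $R$ so that it holds on $B_R(\bar z)$. The hypothesis of [13, Thm. 6.4] is stronger, since it has $\|z-\bar z\|$ on the left.

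### 2.2 The Augmented Lagrangian

With a trial point $y\in X$, a multiplier estimate $w\in H$ and $\rho>0$ we always associate

$$
s:=P_K\big(g(y)+w/\rho\big),\qquad u:=g(y)-s,\qquad \lambda^+:=w+\rho u,\qquad z^+:=(y,\lambda^+). \tag{2.2}
$$

In this notation, the augmented Lagrangian and the progress measure of [13] are

$$
\mathcal L_\rho(y,w):=\mathcal L(y,\lambda^+),\qquad V(y,w,\rho):=\|\mathcal L_\rho(y,w)\|+\|u\|.
$$

**Lemma 2.2.** *Let $(\hat x,\hat\lambda)\in Z$ with $\hat x\in B_R(\bar x)$ and $\hat\lambda\in B_R(\bar\lambda)$, and put $d:=y-\hat x$.*

*(a) We have $\lambda^+\in\mathcal N_K(s)$ and $\sigma(z^+)\le V(y,w,\rho)$.*

*(b) If $y\in B_R(\bar x)$, then $\langle F(\hat x),d\rangle\ge-\langle\hat\lambda,u\rangle-\frac L2\|d\|^2$.*

*(c) If $y\in B_R(\bar x)$ and $\lambda^+\in B_R(\bar\lambda)$, then*

$$
\langle\lambda^+-\hat\lambda,u\rangle\le\langle F(\hat x)+g'(y)^*\lambda^+,d\rangle+L\|d\|^2 .
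$$

*Proof.* (a) The inclusion follows from (2.2). Hence the nonexpansive map $p\mapsto p-P_K(p+\lambda^+)$ vanishes at $s$, and its value at $g(y)$ has norm at most $\|u\|$.

(b) Since $F(\hat x)=-g'(\hat x)^*\hat\lambda$, Taylor's formula gives

$$
\big|\langle F(\hat x),d\rangle+\langle\hat\lambda,g(y)-g(\hat x)\rangle\big|\le\tfrac L2\|d\|^2. \tag{2.3}
$$

Now use $g(y)=u+s$ and $\langle\hat\lambda,s-g(\hat x)\rangle\le0$.

(c) Monotonicity of $\mathcal N_K$ gives $\langle\lambda^+-\hat\lambda,s-g(\hat x)\rangle\ge0$, so that

$$
\langle\lambda^+-\hat\lambda,u\rangle\le\langle\lambda^+,g(y)-g(\hat x)\rangle-\langle\hat\lambda,g(y)-g(\hat x)\rangle .
$$

The first term on the right is at most $\langle g'(y)^*\lambda^+,d\rangle+\frac L2\|d\|^2$. The second is estimated by (2.3). ∎

## 3 Error Bounds and Approximate Zeros

The map $\mathcal L_\rho(\cdot,w)$ need not be a derivative, and if it is one, its potential need not have local minimizers. We therefore freeze $F$ at a KKT point and add a quadratic term. The next lemma describes the resulting point and does not use the error bound.

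**Lemma 3.1.** *Let $\hat z=(\hat x,\hat\lambda)\in Z\cap B_{R/4}(\bar z)$, let $\varphi:=\|w-\hat\lambda\|\le R/8$, and let $\rho\ge1$, $\eta>0$. Then there is a point $y=\hat x+d$ with $z^+\in B_R(\bar z)$ and*

$$
\rho\|u\|\le2\varphi,\qquad \|\mathcal L_\rho(y,w)\|\le3L\|d\|+\eta, \tag{3.1}
$$

$$
\|d\|^2\le\|u\|\big(\varphi-\|\lambda^+-w\|\big)+\eta\|d\|. \tag{3.2}
$$

*Proof.* For $y=\hat x+d$ in $D:=B_{R/2}(\hat x)\subseteq B_R(\bar x)$, define the continuous function

$$
\psi(y):=\langle F(\hat x),d\rangle+\Big[\frac\rho2\,d_K^2\Big(g(y)+\frac w\rho\Big)-\frac{\|w\|^2}{2\rho}\Big]+\frac{L+1}2\|d\|^2 .
$$

The bracket equals $\langle w,u\rangle+\frac\rho2\|u\|^2$ and has derivative $g'(y)^*\lambda^+$. It is nonpositive at $\hat x$ because $g(\hat x)\in K$. Thus $\psi(\hat x)\le0$. By Lemma 2.2(b),

$$
\psi(y)\ \ge\ -\varphi\|u\|+\frac\rho2\|u\|^2+\frac12\|d\|^2\ \ge\ \frac12\|d\|^2-\frac{\varphi^2}{2\rho}. \tag{3.3}
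$$

In particular, $\psi$ is bounded below on $D$. Ekeland's principle [6] provides a $y\in D$ with $\psi(y)\le\psi(\hat x)\le0$ which minimizes $\psi+\eta\|\cdot-y\|$ over $D$. By (3.3), this point satisfies $\rho\|u\|\le2\varphi$ and $\|d\|\le\varphi$. Hence $y$ is interior to $D$. Moreover, $\|z^+-\hat z\|\le4\varphi\le R/2$, so $z^+\in B_R(\bar z)$.

Put $\xi:=F(\hat x)+g'(y)^*\lambda^+$. We compare $y$ with $y+th$ for $h\in X$, use $\|d+th\|\le\|d\|+t\|h\|$, and let $t\downarrow0$. This gives

$$
\langle\xi,h\rangle+\big((L+1)\|d\|+\eta\big)\|h\|\ge0\quad\forall h\in X.
$$

Therefore $\|\xi\|\le(L+1)\|d\|+\eta$. Since $\|\mathcal L_\rho(y,w)-\xi\|\le L\|d\|$ and $L\ge1$, we obtain (3.1).

For $h=-d$ we can use the identity $\|d+th\|=(1-t)\|d\|$ instead, which yields

$$
\langle\xi,d\rangle+(L+1)\|d\|^2\le\eta\|d\|.
$$

Together with Lemma 2.2(c), this gives $\|d\|^2\le\eta\|d\|-\langle\lambda^+-\hat\lambda,u\rangle$. Finally,

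$$
\langle\lambda^+-\hat\lambda,u\rangle=\rho\|u\|^2+\langle w-\hat\lambda,u\rangle\ge\|u\|\big(\|\lambda^+-w\|-\varphi\big),
$$

and (3.2) follows. ∎

On its own, the lemma gives a residual of order $\varphi/\sqrt\rho$. To reach the order $1/\rho$, we take for $\hat z$ an almost nearest KKT point. The error bound then shows that the difference $\varphi-\|\lambda^+-w\|$ in (3.2) cannot be large, since otherwise a KKT point near $z^+$ would be closer.

**Theorem 3.2.** *The following statements are equivalent.*

*(a) The error bound holds at $\bar z$.*

*(b) There are $a_0>0$ and $r_0\in(0,R/3]$ such that, for every $z=(x,w)\in B_{r_0}(\bar z)$ and every $\rho>0$, some $y\in X$ satisfies*

$$
\rho\,\|\mathcal L_\rho(y,w)\|+\|z^+-z\|\le a_0\,\sigma(z). \tag{3.4}
$$

*(c) There are $\rho,a,r>0$ and $q\in(0,1)$ such that, for every $z=(x,w)\in B_r(\bar z)$, some $y\in X$ satisfies $\sigma(z^+)\le q\,\sigma(z)$ and $\|z^+-z\|\le a\,\sigma(z)$.*

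*Proof.* (a)⇒(b): Let $r_0:=R/16$ and $\delta:=\operatorname{dist}(z,Z)\le r_0$. Since $\delta\le\kappa\sigma(z)$, it suffices to bound the left side of (3.4) by a fixed multiple of $\delta$.

If $\delta=0$, then $y=x$ gives $z^+=z\in Z$. Otherwise, put $\eta:=\delta/\max\{1,\rho\}$ and choose $\hat z=(\hat x,\hat\lambda)\in Z$ with

$$
\|x-\hat x\|+\varphi\le\delta+\eta\le2\delta,\qquad\text{where }\varphi:=\|w-\hat\lambda\|. \tag{3.5}
$$

Then $\hat z\in B_{R/4}(\bar z)$ and $\varphi\le R/8$.

If $\rho<1$, take $y=\hat x$. From $g(\hat x)=P_K(g(\hat x)+\hat\lambda/\rho)$ we get $\|\lambda^+-w\|=\rho\|u\|\le\varphi$. Hence $\|z^+-z\|\le2\delta$ and $\|\mathcal L_\rho(y,w)\|\le L\|\lambda^+-\hat\lambda\|\le4L\delta$, as required.

If $\rho\ge1$, take $y=\hat x+d$ from Lemma 3.1 and put $t:=\|u\|+\eta$. Then $t\le5\delta/\rho$. The error bound at $z^+$, Lemma 2.2(a) and (3.1) give

$$
\operatorname{dist}(z^+,Z)\le\kappa\,(3L\|d\|+t).
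$$

Using (3.5), we deduce

$$
\begin{aligned}
\|x-\hat x\|+\varphi-\eta\ \le\ \delta\ &\le\ \|z-z^+\|+\operatorname{dist}(z^+,Z)\\
&\le\ \|x-\hat x\|+\|d\|+\|\lambda^+-w\|+\kappa\,(3L\|d\|+t).
\end{aligned}
$$

The terms $\|x-\hat x\|$ cancel. With $c:=1+3L\kappa$, it follows that

$$
\varphi-\|\lambda^+-w\|\le c\,(\|d\|+t).
$$

Inserting this into (3.2) gives $\|d\|^2\le ct\,(\|d\|+t)$, and therefore $\|d\|\le(c+1)t$. By (3.1) and (3.5),

$$
\rho\|\mathcal L_\rho(y,w)\|\le5\big(3L(c+1)+1\big)\delta,\qquad
\|z^+-z\|\le\big(6+5(c+1)\big)\delta .
$$

(b)⇒(c): Since $\rho\|u\|\le\|z^+-z\|$, inequality (3.4) implies $\sigma(z^+)\le V(y,w,\rho)\le a_0\sigma(z)/\rho$. Take $\rho=2a_0$.

(c)⇒(a): All $z$ near $\bar z$ satisfy $\|z-\bar z\|+a\sigma(z)/(1-q)\le r$. Starting from such a point, apply (c) repeatedly. By induction, the $j$-th iterate lies in $B_r(\bar z)$ and has residual at most $q^j\sigma(z)$, and the sum of all step lengths is at most $a\sigma(z)/(1-q)$. The iterates thus converge to a point of $Z$ within that distance of $z$. ∎

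## 4 The Augmented Lagrangian Method

We use the safeguarded method from [13, Alg. 4.1], with the termination test omitted.

**Algorithm 4.1.**

- **(S.0)** Select $z^0=(x^0,\lambda^0)$, a bounded set $W\subseteq H$, and $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$. Put $k:=0$.
- **(S.1)** Select $w^k\in W$ and an approximate zero $x^{k+1}$ of $\mathcal L_{\rho_k}(\cdot,w^k)$.
- **(S.2)** Let $z^{k+1}=(x^{k+1},\lambda^{k+1})$ be the point $z^+$ given by (2.2) for $(y,w,\rho)=(x^{k+1},w^k,\rho_k)$. Put $V_{k+1}:=V(x^{k+1},w^k,\rho_k)$.
- **(S.3)** Put $\rho_{k+1}:=\rho_k$ if $k=0$ or $V_{k+1}\le\tau V_k$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise. Increase $k$ and return to (S.1).

We write

$$
\sigma_k:=\sigma(z^k),\qquad \varepsilon_{k+1}:=\|\mathcal L_{\rho_k}(x^{k+1},w^k)\|,\qquad V_0:=\sigma_0 .
$$

By Lemma 2.2(a), $\sigma_k\le V_k$ for all $k$.

Unless stated otherwise, we take $w^k=\lambda^k$. The multipliers will be shown to stay in $B_R(\bar\lambda)$, so this choice is permitted whenever $W$ contains that ball. Theorem 3.2 suggests the following rule for (S.1).

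**Definition 4.2.** Let $\theta\ge0$ and $a>0$. The point $x^{k+1}$ is *admissible* if

$$
\varepsilon_{k+1}\le\Big(\theta+\frac a{\rho_k}\Big)\sigma_k\qquad\text{and}\qquad\|z^{k+1}-z^k\|\le a\,\sigma_k. \tag{4.1}
$$

Both inequalities can be checked without knowing a solution. The value $\theta=0$ is allowed, while $\theta>0$ permits a fixed relative error.

## 5 Local Convergence

We can now state the main result.

**Theorem 5.1.** *Assume that the error bound holds at $\bar z$. Fix $\rho_0>0$, $\gamma>1$, $0\le\theta<\tau<1$ and $a\ge a_0$, with $a_0$ from Theorem 3.2, and put $\rho^*:=2a/(\tau-\theta)$. Then there are $r,C>0$ such that Algorithm 4.1, started at any $z^0\in B_r(\bar z)$ and run with admissible points, has the following properties.*

*(a) An admissible point exists at every iteration, whichever admissible points were chosen before.*

*(b) We have $\rho_k\le\max\{\rho_0,\gamma\rho^*\}$ for all $k$. If $\rho_0\ge\rho^*$, the penalty parameter is constant.*

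*(c) The iterates converge strongly to some $z^*\in Z$, and $\|z^k-z^*\|\le C\tau^k\|z^0-\bar z\|$.*

*(d) For all large $k$, and for all $k$ if $\rho_0\ge\rho^*$,*

$$
\|z^{k+1}-z^*\|\le\frac{aL}{1-\tau}\Big(\theta+\frac{2a}{\rho_k}\Big)\|z^k-z^*\|.
$$

*Proof.* Consider any finite run of admissible steps, and put $q_k:=\theta+2a/\rho_k\le q_0$. By (4.1),

$$
V_{k+1}=\varepsilon_{k+1}+\frac{\|\lambda^{k+1}-\lambda^k\|}{\rho_k}\le q_k\sigma_k\le q_kV_k. \tag{5.1}
$$

If $\rho_k\ge\rho^*$, then $q_k\le\tau$ and the penalty parameter is not increased. This proves (b).

Let $N$ be the least nonnegative integer with $\gamma^N\rho_0\ge\rho^*$. There are at most $N$ increases. Allowing also for $k=0$, the inequality $V_{k+1}\le\tau V_k$ fails for at most $N+1$ indices, and at these we use (5.1). Hence

$$
\sigma_k\le V_k\le C_1\tau^k\sigma_0\le C_1L\tau^k\|z^0-\bar z\|,\qquad C_1:=\max\{1,q_0/\tau\}^{N+1}.
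$$

Put $C:=aC_1L/(1-\tau)$ and $r:=r_0/(1+C)$. By (4.1), the steps from index $k$ onward have total length at most $C\tau^k\|z^0-\bar z\|$. The run therefore stays in $B_{r_0}(\bar z)$, and Theorem 3.2(b) extends it by another admissible step. This proves (a). The same estimate shows that every infinite run is a Cauchy sequence. Its limit lies in $Z$ because $\sigma_k\to0$, which proves (c).

For (d), let $k$ be such that $V_{j+1}\le\tau V_j$ for all $j>k$. Then

$$
\|z^{k+1}-z^*\|\le a\sum_{j>k}V_j\le\frac{a\,V_{k+1}}{1-\tau}\le\frac{a\,q_k}{1-\tau}\,\sigma_k\le\frac{aL\,q_k}{1-\tau}\,\|z^k-z^*\|. \tag{5.2}
$$

This completes the proof. ∎

For $\theta=0$, part (d) gives any prescribed Q-linear rate once $\rho_0$ is large enough. The proof also applies if (S.3) is replaced by an arbitrary choice of $\rho_k\ge\rho^*$. Taking $\theta=0$ and $\rho_k\to\infty$ then gives Q-superlinear convergence.

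The error bound is also necessary. Suppose that, for a single $\rho$ with $\theta+2a/\rho<1$, an admissible step exists from every point near $\bar z$. Then (5.1) gives Theorem 3.2(c), and hence (2.1).

We next show that the second inequality in (4.1) often need not be imposed. After decreasing $R$ if necessary, we say that $Z$ has the *product property* if

$$
(x,\lambda),\,(x',\lambda')\in Z\cap B_R(\bar z)\quad\Longrightarrow\quad(x,\lambda')\in Z. \tag{5.3}
$$

We call $\bar x$ *isolated* if all points of $Z\cap B_R(\bar z)$ have primal part $\bar x$. This implies (5.3) and allows nonunique multipliers. Property (5.3) also holds in convex minimization, where $Z$ is a set of saddle points.

**Lemma 5.2.** *Assume (2.1) and (5.3), and let $\rho\ge\bar\rho:=8\kappa+32L\kappa^2$. Suppose that $z=(x,w)$ and $z^+=(y,\lambda^+)$ lie in $B_{R/3}(\bar z)$, and put $\varepsilon:=\|\mathcal L_\rho(y,w)\|$. Then*

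$$
\|\lambda^+-w\|\le4\kappa\,\sigma(z)+\sqrt{\bar\rho\rho}\;\varepsilon. \tag{5.4}
$$

*If $\bar x$ is isolated and $\varepsilon\le\sigma(z)$, then also*

$$
\|z^+-z\|\le11\kappa\,\sigma(z)+\sqrt{\bar\rho\rho}\;\varepsilon. \tag{5.5}
$$

*Proof.* Choose $(x',\hat\lambda)\in Z$ within distance $2\operatorname{dist}(z,Z)$ of $z$, and $(\hat x,\lambda')\in Z$ within distance $2\operatorname{dist}(z^+,Z)$ of $z^+$. Both points lie in $B_R(\bar z)$, so $(\hat x,\hat\lambda)\in Z$ by (5.3). With $d:=y-\hat x$, the error bound gives

$$
\|x-x'\|+\|w-\hat\lambda\|\le2\kappa\sigma(z),\qquad\|d\|\le2\kappa(\varepsilon+\|u\|). \tag{5.6}
$$

By Lemma 2.2(c) and the Lipschitz continuity of $F$,

$$
\rho\|u\|^2-2\kappa\sigma(z)\|u\|\le\langle\lambda^+-\hat\lambda,u\rangle\le\varepsilon\|d\|+2L\|d\|^2\le\frac{\bar\rho}2\big(\varepsilon^2+\|u\|^2\big).
$$

Since $\rho\ge\bar\rho$, the number $p:=\rho\|u\|$ satisfies $p^2\le4\kappa\sigma(z)\,p+\bar\rho\rho\,\varepsilon^2$. This implies (5.4).

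Under the additional assumptions, $x'=\hat x=\bar x$, and (5.4) gives $\|u\|\le\frac12\sigma(z)+\varepsilon\le\frac32\sigma(z)$. Now (5.6) yields $\|y-x\|\le7\kappa\sigma(z)$, and (5.5) follows. ∎

**Theorem 5.3.** *Assume (2.1) and (5.3). Consider any run of Algorithm 4.1, not necessarily with admissible points, such that*

$$
z^k\in B_{R/3}(\bar z),\qquad w^k=\lambda^k,\qquad\varepsilon_{k+1}\le\theta_k\sigma_k
$$

*for all large $k$, where $\theta_k\ge0$ and $\limsup_k\theta_k<\tau$.*

*(a) The penalty parameter is eventually equal to a constant $\rho$. Moreover, $\operatorname{dist}(z^k,Z)=O(\tau^k)$, and $\|\lambda^k-\lambda^*\|=O(\tau^k)$ for some $\lambda^*\in H$.*

*(b) If $\bar x$ is isolated, then $z^k\to z^*:=(\bar x,\lambda^*)\in Z$. If, in addition, $\rho\ge\bar\rho$ and $\theta_k\le b/\rho$ for some $b>0$ and all large $k$, then*

$$
\|z^{k+1}-z^*\|\le\frac{2L(11\kappa+b)^2}{(1-\tau)\,\rho}\,\|z^k-z^*\|\quad\text{for all large }k.
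$$

*Proof.* (a) Suppose that $\rho_k\to\infty$. By (5.4), for large $k$,

$$
V_{k+1}\le\Big[\Big(1+\sqrt{\bar\rho/\rho_k}\Big)\theta_k+\frac{4\kappa}{\rho_k}\Big]\sigma_k\le\tau V_k .
$$

Then (S.3) stops increasing $\rho_k$, a contradiction. Thus $\rho_k=\rho$ and $V_{k+1}\le\tau V_k$ eventually. The remaining claims follow from $\operatorname{dist}(z^k,Z)\le\kappa V_k$ and $\|\lambda^{k+1}-\lambda^k\|\le\rho V_{k+1}$.

(b) As in (5.6), $\|x^k-\bar x\|\le2\kappa\sigma_k\to0$, so $z^k\to z^*\in Z$. Under the additional assumptions, (5.5) shows that (4.1) eventually holds with $\theta=0$ and $a=11\kappa+b$. The estimates (5.1) and (5.2) therefore apply. ∎

Under the hypotheses of [13, Thm. 6.4], the set $Z$ is locally a singleton, $z^k\to\bar z$, and $\theta_k\to0$. Both conclusions of that theorem thus follow from Theorem 5.3 with $b=1$.

For an isolated primal solution we also obtain existence and convergence under a simpler acceptance rule.

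**Corollary 5.4.** *Assume (2.1), let $\bar x$ be isolated, and let $0<\theta<\tau$. For every sufficiently large $\rho_0$, assertions (a) and (c) of Theorem 5.1 hold, with $\rho_k\equiv\rho_0$, if (4.1) is replaced by*

$$
\varepsilon_{k+1}\le\theta\sigma_k\qquad\text{and}\qquad z^{k+1}\in B_{R/3}(\bar z). \tag{5.7}
$$

*Proof.* Put $a:=a_0+11\kappa+\sqrt{\bar\rho\rho_0}$. For large $\rho_0$ we have

$$
\rho_0\ge\max\{\bar\rho,\ a_0/\theta,\ 2a/(\tau-\theta)\}.
$$

Take $r$ from Theorem 5.1, and suppose that the first $k$ steps were admissible. Then $\rho_k=\rho_0$ and $z^k\in B_{r_0}(\bar z)$. The point from Theorem 3.2(b) has residual at most $\theta\sigma_k$. It is admissible, so it keeps the run in $B_{r_0}(\bar z)$ and thus satisfies (5.7). Conversely, every point satisfying (5.7) is admissible by (5.5). The claim follows by induction. ∎

## 6 Applications and Counterexamples

### 6.1 Three Problem Classes

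**Noncritical multipliers.** Consider a finite-dimensional nonlinear program with $C^2$ data and both equality and inequality constraints. Let $\mathcal M(\bar x)$ be the multiplier set at $\bar x$. By [12, Prop. 1.43], the multiplier $\bar\lambda$ is noncritical if and only if

$$
\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))=O(\sigma(x,\lambda))\quad\text{near }\bar z .
$$

In this case (2.1) holds and $\bar x$ is isolated, so all results of Section 5 apply. The inexact ALM is therefore well defined and linearly convergent near every noncritical multiplier, without strict complementarity.

**Affine problems.** Let $X$ and $H$ be finite-dimensional, $F$ and $g$ affine, and $K$ polyhedral. The map $(x,\lambda)\mapsto(\mathcal L(x,\lambda),\,g(x)-P_K(g(x)+\lambda))$ is piecewise affine. Its inverse is locally upper Lipschitz by Robinson's theorem on polyhedral multifunctions [15], which gives (2.1). Hence Theorem 5.1 applies at every KKT point of every affine variational inequality, including nonconvex quadratic programs.

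**Minimization with quadratic growth.** Here the iterates of Corollary 5.4 can be found by minimization, to any positive accuracy. Let $F=f'$. Then $\mathcal L_\rho(\cdot,w)$ is the derivative of

$$
\Phi_\rho(y,w):=f(y)+\min_{p\in K}\Big\{\langle w,g(y)-p\rangle+\frac\rho2\|g(y)-p\|^2\Big\},
$$

where the minimum is attained at $p=s$. Suppose that, for some $\hat\rho,c>0$,

$$
\Phi_{\hat\rho}(y,\bar\lambda)\ge f(\bar x)+c\|y-\bar x\|^2
$$

on a ball $D$ around $\bar x$. In the settings of [7, 9], this is a consequence of SOSC. For $\rho\ge2\hat\rho$ and $y\in D$ we get

$$
\Phi_\rho(y,w)\ge f(\bar x)+c\|y-\bar x\|^2-\|w-\bar\lambda\|\|u\|+\frac\rho4\|u\|^2,
$$

whereas $\Phi_\rho(\bar x,w)\le f(\bar x)$. Every $y\in D$ with $\Phi_\rho(y,w)\le f(\bar x)$ therefore satisfies

$$
\|\lambda^+-w\|\le4\|w-\bar\lambda\|,\qquad c\|y-\bar x\|^2\le\|w-\bar\lambda\|^2/\rho .
$$

For $w$ near $\bar\lambda$, these points are interior to $D$ and have $z^+\in B_{R/3}(\bar z)$. By Ekeland's principle, they include points with arbitrarily small residual. The argument uses growth at the single multiplier $\bar\lambda$ only, and no second-order property of $K$.

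### 6.2 Optimality of the Tolerance

A simple obstruction to exact solvability occurs for $X=H=\mathbb R$, $F(x)=-x$, $g(x)=x$ and $K=[0,\infty)$; compare the counterexample in [11]. For $w<0$ and $\rho>1$,

$$
\mathcal L_\rho(y,w)=-y+\min\{0,w+\rho y\}\le w/\rho\quad\text{for all }y.
$$

Thus no residual is smaller than $\sigma(0,w)/\rho$. This problem violates SOSC. We now show that, in infinite dimensions, SOSC does not remove the obstruction.

**Theorem 6.1.** *There are a Hilbert space $X=H$, a closed convex cone $K$, a bounded linear operator $A$ with*

$$
\langle Ax,x\rangle\ge\tfrac14\|x\|^2\quad\forall x\in K, \tag{6.1}
$$

*a unit vector $e_1$, and constants $c_0,\tilde\rho>0$ such that the problem with $F=A$ and $g=\mathrm{id}$ satisfies*

$$
\inf_{y\in X}\|\mathcal L_\rho(y,\omega e_1)\|\ge\frac{c_0}\rho\,\sigma(0,\omega e_1)>0\qquad\text{for all }\omega>0,\ \rho\ge\tilde\rho. \tag{6.2}
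$$

At the KKT point $(0,0)$, inequality (6.1) is the SOSC of [13, Def. 2.5]. The strict Robinson condition holds because $g'$ is surjective. The construction turns a fixed point problem into a bilinear one, in the spirit of the imitation games of McLennan and Tourky [14].

*Proof.* Let $\mathbb B$ be the closed unit ball of $\ell^2$. By a theorem of Benyamini and Sternfeld [2], there are $\Lambda,\delta>0$ and a $\Lambda$-Lipschitz map $G:\mathbb B\to\mathbb B$ with $\|G(p)-p\|\ge\delta$ for all $p\in\mathbb B$. In the Hilbert space $H:=\mathbb R^3\times\ell^2\times\ell^2$, define

$$
\mathcal C:=\overline{\operatorname{conv}}\,\big\{(0,1,\|p\|^2,p,G(p)):p\in\mathbb B\big\},\qquad K:=\{tc:t\ge0,\ c\in\mathcal C\},
$$

$$
A(x_1,x_2,x_3,p,q):=(0,\ x_1+3x_2,\ x_2,\ -2q,\ 0).
$$

The convex cone $K$ is closed because $\mathcal C$ is closed, bounded, and contained in the hyperplane $x_2=1$. Let $e_1,e_2$ be the first two coordinate vectors. Then $Ae_1=e_2$. Moreover, $e_1\perp K$, so $\sigma(0,\omega e_1)=\omega$.

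Every $c=(0,1,m,p,q)\in\mathcal C$ has $0\le m\le1$ and $p,q\in\mathbb B$. Hence $\|c\|\le2$ and $\langle Ac,c\rangle=3+m-2\langle p,q\rangle\ge1$, which proves (6.1).

With such a point $c$ we associate $c':=(0,1,\|q\|^2,q,G(q))\in\mathcal C$. Then $\langle Ac,c'\rangle=3-\|q\|^2\le3$, and we claim that

$$
\langle Ac,c-c'\rangle=m-2\langle p,q\rangle+\|q\|^2\ge\delta^2/\Lambda^2. \tag{6.3}
$$

By continuity, it suffices to check this for a finite convex combination of the generating points, with parameters $p_i$ and weights $\mu_i$. In that case $q=\sum_i\mu_iG(p_i)$, and the middle expression in (6.3) equals

$$
\sum_i\mu_i\|p_i-q\|^2\ \ge\ \Lambda^{-2}\sum_i\mu_i\|G(p_i)-G(q)\|^2\ \ge\ \Lambda^{-2}\|q-G(q)\|^2 .
$$

This proves (6.3).

Suppose now that (6.2) fails for all $c_0,\tilde\rho$. Since $\mathcal L_\rho$ is positively homogeneous in $(y,w)$, we may rescale to $\omega=\rho$. We obtain $\rho_n\to\infty$ and $y_n$ with $\alpha_n:=\mathcal L_{\rho_n}(y_n,\rho_ne_1)\to0$. Let $s_n$ and $\lambda_n$ be the corresponding vectors $s$ and $\lambda^+$ from (2.2). Then $y_n=s_n+\lambda_n/\rho_n-e_1$, so

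$$
As_n-e_2+\lambda_n=\beta_n:=\alpha_n-A\lambda_n/\rho_n. \tag{6.4}
$$

As $K$ is a cone, $\langle\lambda_n,s_n\rangle=0$, and $\langle\lambda_n,x\rangle\le0$ for all $x\in K$.

Equation (6.4) gives $\|\lambda_n\|=O(1+\|s_n\|)$, and hence $\|\beta_n\|=o(1+\|s_n\|)$. Testing (6.4) with $s_n$ yields $\frac14\|s_n\|\le1+\|\beta_n\|$. Thus $\{s_n\}$ is bounded and $\beta_n\to0$.

Write $s_n=t_nc_n$ with $t_n\ge0$ and $c_n\in\mathcal C$. Testing (6.4) with $c_n'$ gives

$$
t_n\langle Ac_n,c_n'\rangle\ge1-2\|\beta_n\|.
$$

In particular, $t_n\ge1/4$ for large $n$, and so $\langle\lambda_n,c_n\rangle=0$. Testing with $c_n$ now gives $t_n\langle Ac_n,c_n\rangle\le1+2\|\beta_n\|$. By subtraction,

$$
\langle Ac_n,c_n-c_n'\rangle\le16\|\beta_n\|\to0,
$$

which contradicts (6.3). ∎

For this problem and any fixed $\rho\ge\tilde\rho$, a tolerance $\chi(\sigma_k)$ with $\chi(t)=o(t)$ cannot be met at certain points arbitrarily close to the solution. Theorem 5.1 nevertheless applies, since the error bound holds by [13, Thm. 3.2].

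### 6.3 The Role of the Step Bound

Without the product property, the step bound in (4.1) cannot be dropped, even if the subproblems are solved exactly.

**Example 6.2.** Let $X=\mathbb R^3$, $H=\mathbb R^2$, $K=\{0\}$, and

$$
F(x)=(-x_3,-x_1,x_2),\qquad g(x)=(x_1,x_2).
$$

The problem is affine, so the error bound holds. The KKT set $Z=\{((0,0,t),(t,0)):t\in\mathbb R\}$ violates (5.3). We have

$$
\mathcal L_\rho(y,w)=(w_1+\rho y_1-y_3,\ \ w_2+\rho y_2-y_1,\ \ y_2).
$$

This map has a unique zero, which yields $\lambda^+=(w_1+\rho w_2,\,w_2)$. The exact method with $w^k=\lambda^k$ therefore diverges whenever $\lambda_2^0\ne0$, for every $\rho_0>0$.

In contrast, the point $y=(0,-w_2/\rho,w_1)$ has residual $|w_2|/\rho$ and gives $\lambda^+=(w_1,0)$. By Theorem 5.1, every run of admissible steps that starts sufficiently close to a KKT point converges.

## 7 Final Remarks

A local error bound is necessary and sufficient for the multiplier method to admit short steps that reduce the KKT residual by a fixed factor. It also yields convergence, a rate of order $1/\rho$, and bounded penalty parameters, for an arbitrary KKT set and an arbitrary closed convex set $K$. In this generality the subproblems must be allowed a relative residual of order $1/\rho$.

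Our results concern the outer iteration. The proof of Theorem 3.2 uses a nearby KKT point and is not itself an inner algorithm. The left side of (3.4) is a computable function of $y$, and any point that minimizes it up to an additive error $\sigma(z)$ is admissible with $a=a_0+1$. Under quadratic growth, Section 6.1 shows that minimizing the augmented Lagrangian is enough. We do not know how to compute admissible points efficiently for general nonmonotone problems.
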